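# The Minimax Sample Size for Sparse Median Graph Estimation in a High Dimensional Semiparametric Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse median graph of $T$ nonparanormal graphical models on $d$ nodes consists of the $s$ edges that occur most often. Han, Liu and Caffo (2013) recover it by recovering all $T$ graphs, which takes order $\theta^{-2}\log d$ observations per dataset when edges have strength $\theta$. We determine, up to constant factors, how many observations are needed. The answer depends on the gap $u$ between the $s$th and $(s+1)$th largest edge counts, and it can be so small that no edge of any single dataset is detectable. The upper bound holds under the original assumptions and is attained by a rank-based, polynomial-time estimator. The matching lower bound covers polynomially many datasets and all gaps up to $(1-\epsilon)T$, and it holds even for Gaussian data. An explicit bound in Hamming distance is also given.

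## 1 Introduction

An undirected graphical model records which pairs of variables remain dependent after conditioning on all the others. In a study with many subjects, each subject has its own graph, and a summary of the population is wanted. Han, Liu and Caffo (2013), hereafter HLC, proposed the *sparse median graph*: the graph with $s$ edges that minimizes the total Hamming distance to the $T$ individual graphs.

HLC model each dataset by a nonparanormal distribution whose latent concentration matrix has $\ell_1$ norm at most $M$ and nonzero entries of size at least $\theta$. Their Theorem 5.2 gives exact recovery, with error probability $4Td^{-\epsilon_1}$, from $n\gtrsim M^4\theta^{-2}\log d$ observations per dataset. Their Theorem 5.3 bounds the Hamming error in terms of the unspecified errors of the individual estimates. Sharper entrywise estimators have since been found (Ren et al., 2015; Janková and van de Geer, 2015; Barber and Kolar, 2018). However, order $\theta^{-2}\log d$ observations are necessary for recovering one graph (Wang et al., 2010), so no argument that first recovers the individual graphs can go below this order.

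Smaller samples are known to suffice when the datasets share a parameter, in which case they can vote on its support (Barik and Honorio, 2020; Amiraz et al., 2021; Fonseca and Nadler, 2023). There are also joint methods for a shared support or a union of supports (Ren et al., 2019; Zhang et al., 2021; Bhowal et al., 2026). The median graph is a different target, since a pair outside it may still be a strong edge in most datasets. One has to count nonzero entries. Narayan et al. (2015) test such edge frequencies, but to our knowledge the sample size that the median graph requires has not been determined.

Let $K$ bound the degrees, and let $u$ be the gap between the $s$th and $(s+1)$th largest edge counts. We show that for fixed $M$, under the side conditions of Theorem 5.7, the necessary and sufficient number of observations per dataset is of order

$$
\frac{K\log d}{\theta}+\frac1{\theta^2}\left\{\frac{\log d}{u}+\frac{\log^2(eT/u)}{\log\{eT/\min(u,\log d)\}}\right\}.\tag{1.1}
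$$

This never exceeds the order required by HLC, and it can be much smaller. For instance, when $T=d$ and $u\asymp T$, it is $K\theta^{-1}\log d+\theta^{-2}/\log d$. The factor $\log d$ then divides $\theta^{-2}$ instead of multiplying it.

Two earlier results are closest to ours. Carpentier and Verzelen (2019), building on Jin (2008), found a ratio of logarithms like that in (1.1) for testing the number of nonzero means in one Gaussian sequence. Ren et al. (2015) showed that hidden common neighbours cause an error of order $K\log d/n$ in estimating one entry of one concentration matrix. Neither result applies directly here. Gaussian deconvolution uses the exact noise law, whereas our statistics are biased and only approximately normal, with unknown variances. Also, the hidden neighbours must now stay undetectable across polynomially many datasets.

We address the first problem with products of clipped rank statistics from independent blocks. We address the second by matching the moments of the *number* of hidden neighbours. The general method of polynomial approximation and moment matching is due to Lepski et al. (1999), and was developed by Cai and Low (2011) and Wu and Yang (2019).

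Section 2 collects background, and Section 3 defines the model. Section 4 describes the estimator. Section 5 proves the upper and lower bounds. Section 6 works out particular regimes, and Section 7 discusses what remains open.

## 2 Background

For a matrix $\mathbf A$, let $\|\mathbf A\|_q$ be the operator norm induced by the vector $\ell_q$ norm, and let $\|\mathbf A\|_{\max}$ be the largest absolute entry. Let $\|\mathbf A\|_H$ count the nonzero entries above the diagonal. The entrywise product is $\circ$, the coordinate vectors are $\boldsymbol e_j$, and $\kappa(\boldsymbol\Sigma)$ is the condition number. We write $\log_+x=\max(\log x,0)$, and $\mathrm{Ch}_r$ is the Chebyshev polynomial with $\mathrm{Ch}_r(\cos x)=\cos rx$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

The Wasserstein distance $d_W(X,Y)$ is the supremum of $|\mathbb Eg(X)-\mathbb Eg(Y)|$ over 1-Lipschitz functions $g$. For independent centered $Z_i$ with total variance $\sigma^2>0$,

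$$
d_W\Big(\sum_iZ_i,\,N(0,\sigma^2)\Big)\le\frac3{\sigma^2}\sum_i\mathbb E|Z_i|^3\le3\max_i\operatorname{ess\,sup}|Z_i|\tag{2.1}
$$

(Chen et al., 2011, Chapter 3). The final bound is trivial when $\sigma=0$.

### 2.1 The Nonparanormal

Following Liu et al. (2009), write $\boldsymbol X\sim NPN_d(\boldsymbol\Sigma,f)$ if $(f_1(X_1),\dots,f_d(X_d))\sim N_d(\boldsymbol 0,\boldsymbol\Sigma)$, where the $f_j$ are strictly increasing and $\boldsymbol\Sigma$ is a positive definite correlation matrix. The conditional independence graph of $\boldsymbol X$ is the off-diagonal support of $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$.

### 2.2 Rank-based Estimator

Let $\boldsymbol X'$ be an independent copy of $\boldsymbol X$, and put $\boldsymbol S=\operatorname{sign}(\boldsymbol X-\boldsymbol X')$ and $\boldsymbol\tau=\mathbb E\boldsymbol S\boldsymbol S^\top$. From $m\ge2$ observations, Kendall's tau matrix $\widehat{\boldsymbol\tau}$ is the U-statistic with kernel $\boldsymbol S\boldsymbol S^\top$. Since $\Sigma_{pq}=\sin(\pi\tau_{pq}/2)$, one estimates $\boldsymbol\Sigma$ by $\widehat R_{pq}=\sin(\pi\widehat\tau_{pq}/2)$ (Liu et al., 2012; Xue and Zou, 2012). With $D_{pq}=(1-\Sigma_{pq}^2)^{1/2}$, Taylor's theorem gives

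$$
\widehat{\mathbf R}-\boldsymbol\Sigma=\frac\pi2\,\mathbf D\circ(\widehat{\boldsymbol\tau}-\boldsymbol\tau)+\mathbf E,\qquad |E_{pq}|\le\frac{\pi^2}8(\widehat\tau_{pq}-\tau_{pq})^2.\tag{2.2}
$$

A U-statistic $U$ of order two is an average of means of $\lfloor m/2\rfloor$ independent terms (Hoeffding, 1963, Section 5). Hence, if its kernel has sub-Gaussian norm at most $a$,

$$
\mathbb P\big(|U-\mathbb EU|>Ca\sqrt{x/m}\big)\le2e^{-x}.\tag{2.3}
$$

**Lemma 2.1** (Barber and Kolar, 2018). *For every $\boldsymbol v\in\mathbb R^d$, $\ \mathbb E\exp(\boldsymbol v^\top\boldsymbol S)\le\exp\{\kappa(\boldsymbol\Sigma)\|\boldsymbol v\|_2^2/2\}$.*

*Proof.* We recall the argument. Let $a$ be the least eigenvalue of $\boldsymbol\Sigma$, and let $\mathbf A=(\boldsymbol\Sigma/a-\mathbf I)^{1/2}$. Then $\boldsymbol S$ has the law of $\operatorname{sign}(\boldsymbol Z'+\mathbf A\boldsymbol Z)$ for independent standard normal vectors $\boldsymbol Z,\boldsymbol Z'$. Given $\boldsymbol Z$, the signs are independent. The conditional expectation is therefore at most $\exp\{\|\boldsymbol v\|_2^2/2+\mu(\boldsymbol Z)\}$, where $\mu(\boldsymbol z)=\sum_pv_p\{2\Phi((\mathbf A\boldsymbol z)_p)-1\}$. The function $\mu$ is odd and has Lipschitz constant at most $\|\boldsymbol v\|_2\{\kappa(\boldsymbol\Sigma)-1\}^{1/2}$. Gaussian concentration gives the claim. □

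## 3 Models and Concepts

### 3.1 Models

We observe $T$ independent datasets. Dataset $t$ consists of $n$ independent draws from $NPN_d(\boldsymbol\Sigma^t,f^t)$, where $d\ge3$, and its graph is $\mathcal G^t$. The matrices and the transformations may vary arbitrarily with $t$. For unequal sample sizes, the upper bounds apply with $n=\min_tn_t$.

**Definition 3.1.** *For an integer $K\ge1$ and a number $M\ge1$, let $\mathcal U(K,M)$ be the set of correlation matrices whose inverse $\boldsymbol\Omega$ has at most $K$ nonzero off-diagonal entries in each row and satisfies*

$$
\min\big\{\|\boldsymbol\Omega\|_1,\ \kappa(\boldsymbol\Sigma)^{1/2}\|\boldsymbol\Omega\|_2\big\}\le M.
$$

HLC assume $\|\boldsymbol\Omega\|_1\le M$. The second option also admits well-conditioned matrices with large $\ell_1$ norm. In both cases $\|\boldsymbol\Omega\|_2\le M$.

Throughout, the signal level $\theta>0$ satisfies $K\theta\le M$. This is no restriction under the assumptions of HLC, where each row has at most $M/\theta$ nonzero entries.

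### 3.2 Sparse Median Graphs

Define the edge counts and the strong edge counts by

$$
\zeta_{jk}=\#\{t:\Omega^t_{jk}\ne0\},\qquad \underline\zeta_{jk}=\#\{t:|\Omega^t_{jk}|\ge\theta\}.
$$

Let $\zeta^{(1)}\ge\zeta^{(2)}\ge\cdots$ be the ordered values of $\{\zeta_{jk}\}_{j<k}$. For $1\le s<\binom d2$, a sparse median graph $\mathcal G_s^*$ minimizes $\sum_t\|\mathcal G-\mathcal G^t\|_H$ subject to $\|\mathcal G\|_H=s$. Equivalently, it consists of $s$ pairs with the largest counts (HLC, Proposition 3.3).

**Definition 3.2.** *For $u\in\{1,\dots,T\}$, the class $\mathcal P=\mathcal P(K,M,\theta,s,u)$ consists of the models in which every $\boldsymbol\Sigma^t$ lies in $\mathcal U(K,M)$, every nonzero off-diagonal $\Omega^t_{jk}$ has magnitude at least $\theta$, and $\zeta^{(s)}-\zeta^{(s+1)}\ge u$.*

The case $u=1$ is the identifiability assumption of HLC.

## 4 Methods

The estimator takes $\theta$, $M$, $s$, $u$ and a confidence parameter $L\ge\log d$ as inputs. Theorem 5.5 gives a choice of $u$ that needs no knowledge of the gap. Put

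$$
\Lambda=L+\log T,\qquad \ell=\log\frac{eT}u,\qquad H=\log\frac{eT}{\min(u,L)},\qquad \Psi=\frac Lu+\frac{\ell^2}H.
$$

Note that $1\le\ell\le H\le\Lambda$ and $\Psi\le2\Lambda$.

If $H<1000\ell$, we use *hard votes* and set $r=1$. Otherwise we use *soft votes* and let $r$ be the largest odd integer not exceeding $H/(40\ell)$, so that $r\ge25$. In both cases set

$$
Q=\lceil3\ell+12L/u\rceil,\qquad B=(2r-1)Q,\qquad m=\lfloor n/(2B)\rfloor.
$$

The first three steps are carried out within each dataset, and we suppress the index $t$.

**Step 1: pilot.** Compute $\widehat{\mathbf R}^0$ from the first $\lceil n/2\rceil$ observations. For each $j$, solve the CLIME program (Cai et al., 2011)

$$
\widehat{\boldsymbol\omega}_j\in\arg\min\big\{\|\boldsymbol w\|_1:\|\widehat{\mathbf R}^0\boldsymbol w-\boldsymbol e_j\|_\infty\le\lambda\big\},\qquad\lambda=C_1M\sqrt{\Lambda/n}.
$$

Here $C_1$ is a large absolute constant. Set $\widehat{\boldsymbol\omega}_j=\boldsymbol 0$ if the program is infeasible.

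**Step 2: block statistics.** From the remaining observations form $B$ disjoint blocks of size $m$, arranged in $Q$ groups of $2r-1$ blocks. For a block with rank-based matrix $\widehat{\mathbf R}$ and a pair $j<k$, compute

$$
W=\boldsymbol e_k^\top\widehat{\boldsymbol\omega}_j+\boldsymbol e_j^\top\widehat{\boldsymbol\omega}_k-\widehat{\boldsymbol\omega}_j^\top\widehat{\mathbf R}\,\widehat{\boldsymbol\omega}_k.
$$

This is a rank-based form of the bias correction of Janková and van de Geer (2015).

**Step 3: votes.** Each group turns its statistics $W_1,\dots,W_{2r-1}$ into a vote $\xi$. The hard vote is $\xi=I(|W_1|>\theta/2)$. For the soft vote, let $\psi(x)=\max\{-1,\min(x,1)\}$ and define

$$
F(x)=\Big(\frac{\mathrm{Ch}_r(x)}{rx}\Big)^2=\sum_{b=0}^{2r-2}F_bx^b,\qquad V_b=\psi\Big(\frac{10W_b}{r\theta}\Big),\qquad \xi=1-\sum_{b=0}^{2r-2}F_b\,V_1\cdots V_b.
$$

The function $F$ is a polynomial because $r$ is odd. The $Q$ votes are combined into the score

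$$
Y_{jk}=\sum_{I\subset\{1,\dots,Q\},\ |I|>Q/2}\ \prod_{i\in I}\xi_i\prod_{i\notin I}(1-\xi_i).
$$

For hard votes this is the majority. In general it is the multilinear extension of the majority function, a standard device for error reduction (see, e.g., Buhrman et al., 2007). A soft score may lie far outside $[0,1]$, but its mean will be close to the edge indicator.

**Step 4: aggregation.** Put $\widehat\zeta_{jk}=\sum_tY^t_{jk}$, and let $\widehat{\mathcal G}^*_s$ consist of $s$ pairs with the largest $\widehat\zeta_{jk}$.

Step 1 consists of linear programs, and $Y_{jk}$ is a sum of coefficients of the polynomial $\prod_i(1-\xi_i+\xi_iz)$. The estimator is therefore computable in polynomial time.

## 5 Theoretical Properties

### 5.1 Upper Bounds

In this subsection, every $\boldsymbol\Sigma^t$ lies in $\mathcal U(K,M)$. The sample size condition is

$$
n\ge C_0\Big(\frac{M^3K\Lambda}\theta+\frac{M^4\Psi}{\theta^2}\Big),\tag{5.1}
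$$

where $C_0$ is a large absolute constant chosen after $C_1$. Since $K\theta\le M$, it implies $n\ge C_0M^2K^2\Lambda$.

We begin with two results on the individual datasets. For a given dataset, let $\|\boldsymbol v\|_*=\|\boldsymbol v\|_1$ if $\|\boldsymbol\Omega\|_1\le M$, and let $\|\boldsymbol v\|_*=\kappa(\boldsymbol\Sigma)^{1/2}\|\boldsymbol v\|_2$ otherwise. The columns $\boldsymbol\omega_j$ of $\boldsymbol\Omega$ satisfy $\|\boldsymbol\omega_j\|_*\le M$ and $\|\boldsymbol\omega_j\|_1\le\sqrt{2K}M$. By boundedness in the first case and Lemma 2.1 in the second,

$$
\boldsymbol v^\top\boldsymbol S\ \text{ has sub-Gaussian norm at most }C\|\boldsymbol v\|_*.\tag{5.2}
$$

Write $\boldsymbol\delta_j=\widehat{\boldsymbol\omega}_j-\boldsymbol\omega_j$.

**Lemma 5.1.** *Under (5.1), there is an event $\mathcal E$, determined by the pilot samples and of probability at least $1-e^{-L}/2$, on which, for all datasets and all $j$,*

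$$
\|\widehat{\boldsymbol\omega}_j\|_1\le\sqrt{2K}M,\qquad\|\widehat{\boldsymbol\omega}_j\|_*\le2M,\qquad\boldsymbol\delta_j^\top\boldsymbol\Sigma\boldsymbol\delta_j\le\theta/128.
$$

*Proof.* The $p$th entry of $(\mathbf D\circ\widehat{\boldsymbol\tau})\boldsymbol\omega_j$ is a U-statistic with kernel $S_p\boldsymbol v^\top\boldsymbol S$, where $v_q=D_{pq}\Omega_{qj}$ and $\|\boldsymbol v\|_*\le M$. By (5.2), this kernel has sub-Gaussian norm at most $CM$. Apply (2.3) with $x=6\Lambda$ to these statistics and to the entries of $\widehat{\boldsymbol\tau}$, in all datasets. There are at most $2Td^2\le2e^{2\Lambda}$ statistics. So all the bounds hold on an event $\mathcal E$ of probability at least $1-4e^{-4\Lambda}\ge1-e^{-L}/2$.

On $\mathcal E$, (2.2) gives

$$
\|\widehat{\mathbf R}^0-\boldsymbol\Sigma\|_{\max}\le C\sqrt{\frac\Lambda n}\le\frac1{16KM},\qquad
\|(\widehat{\mathbf R}^0-\boldsymbol\Sigma)\boldsymbol\omega_j\|_\infty\le CM\sqrt{\frac\Lambda n}+C\sqrt KM\frac\Lambda n\le\lambda.
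$$

Thus $\boldsymbol\omega_j$ is feasible. It follows that $\|\widehat{\boldsymbol\omega}_j\|_1\le\|\boldsymbol\omega_j\|_1$ and $\|\widehat{\mathbf R}^0\boldsymbol\delta_j\|_\infty\le2\lambda$. By the first inequality, at least half of $\|\boldsymbol\delta_j\|_1$ lies on the support of $\boldsymbol\omega_j$. With $y=\boldsymbol\delta_j^\top\boldsymbol\Sigma\boldsymbol\delta_j$, this gives

$$
\|\boldsymbol\delta_j\|_1^2\le8K\|\boldsymbol\delta_j\|_2^2\le8K\|\boldsymbol\Omega\|_2\,y,
\qquad
y\le2\lambda\|\boldsymbol\delta_j\|_1+\frac{\|\boldsymbol\delta_j\|_1^2}{16KM}\le2\lambda\|\boldsymbol\delta_j\|_1+\frac y2.
$$

Therefore $y\le128K\|\boldsymbol\Omega\|_2\lambda^2$, which is at most $\theta/128$ by (5.1). Also $\|\boldsymbol\delta_j\|_2^2\le128K\lambda^2\|\boldsymbol\Omega\|_2^2\le\|\boldsymbol\Omega\|_2^2$, so $\|\widehat{\boldsymbol\omega}_j\|_2\le2\|\boldsymbol\Omega\|_2$. The bound on $\|\widehat{\boldsymbol\omega}_j\|_*$ follows for either definition of the norm. □

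**Lemma 5.2.** *Assume (5.1), and condition on pilot samples in $\mathcal E$. For each dataset and pair $j<k$, the votes are independent and identically distributed, and $\mathbb E\xi\in[0,1]$. Moreover, $\mathbb E\xi\le1/16$ if $\Omega_{jk}=0$, and $\mathbb E\xi\ge15/16$ if $|\Omega_{jk}|\ge\theta$.*

*Proof.* The votes use disjoint groups of equal size, which gives the first claim. The rest has three parts.

*(i) Block size.* We claim that

$$
B\le C\Lambda\qquad\text{and}\qquad B\le Cr^2\Psi.\tag{5.3}
$$

For hard votes, $B=Q\le12(\ell+L/u)$ and $\ell\le1000\ell^2/H$. For soft votes, $H>\ell$ forces $u>L$ and $L/u=e^{\ell-H}$, so $Q\le5\ell$. Since $H/(80\ell)\le r\le H/(40\ell)$, we get $B\le10r\ell\le H/4$ and $B/r^2\le800\ell^2/H$. This proves (5.3). By (5.1), it follows that $m\ge\max\{2,n/(4B)\}$.

*(ii) Normal approximation.* Put $\boldsymbol v=\widehat{\boldsymbol\omega}_j$ and $\boldsymbol w=\widehat{\boldsymbol\omega}_k$. Expanding $\boldsymbol\delta_j^\top\boldsymbol\Sigma\boldsymbol\delta_k$ and using (2.2),

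$$
W=\Omega_{jk}-\boldsymbol\delta_j^\top\boldsymbol\Sigma\boldsymbol\delta_k-\frac\pi2(U-\mathbb EU)-\boldsymbol v^\top\mathbf E\boldsymbol w,
$$

where $U$ is the U-statistic with kernel $\varphi=\sum_{p,q}v_pw_qD_{pq}S_pS_q$. Lemma 5.1 and the Cauchy–Schwarz inequality give $|\boldsymbol\delta_j^\top\boldsymbol\Sigma\boldsymbol\delta_k|\le\theta/128$ and $|\varphi|\le2KM^2$. Since $\operatorname{Var}\widehat\tau_{pq}\le2/m$, we also have $\mathbb E|\boldsymbol v^\top\mathbf E\boldsymbol w|\le CKM^2/m$.

To bound $\mathbb E\varphi^2$, we use a power series, as in Wegkamp and Zhao (2016). We have $1-\sqrt{1-x^2}=\sum_{i\ge1}a_ix^{2i}$ with $a_i\ge0$ and $\sum_ia_i=1$. By the Schur product theorem, $(1-D_{pq})_{p,q}$ is a correlation matrix. Let $\boldsymbol g$ be an independent centered Gaussian vector with this covariance. Then

$$
\varphi=(\boldsymbol v^\top\boldsymbol S)(\boldsymbol w^\top\boldsymbol S)-\mathbb E_{\boldsymbol g}\big[\{(\boldsymbol g\circ\boldsymbol v)^\top\boldsymbol S\}\{(\boldsymbol g\circ\boldsymbol w)^\top\boldsymbol S\}\big].
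$$

For either definition of the norm, $\mathbb E\|\boldsymbol g\circ\boldsymbol v\|_*^2\le\|\boldsymbol v\|_*^2$. So (5.2), Minkowski's inequality and Cauchy–Schwarz give $(\mathbb E\varphi^2)^{1/2}\le C\|\boldsymbol v\|_*\|\boldsymbol w\|_*\le CM^2$.

The Hoeffding decomposition writes $U-\mathbb EU$ as a linear part plus a degenerate part. The linear part is a sum of $m$ independent centered terms, each bounded by $CKM^2/m$, with total variance at most $4\mathbb E\varphi^2/m$. The degenerate part is an average of $\binom m2$ orthogonal terms bounded by $CKM^2$, so its $L^2$ norm is at most $CKM^2/m$. By (2.1), there is $\sigma^2\le CM^4/m$ such that

$$
d_W\big(W,N(\Omega_{jk},\sigma^2)\big)\le\theta/128+CKM^2/m.
$$

Combining this with (5.1) and (5.3), for $C_0$ large,

$$
d_W\big(W,N(\Omega_{jk},\sigma^2)\big)\le\theta/64,\qquad\sigma\le r\theta/64.\tag{5.4}
$$

*(iii) The mean of a vote.* For hard votes, (5.4) gives $\mathbb E|W-\Omega_{jk}|\le\theta/32$. Thus $\mathbb P(|W-\Omega_{jk}|\ge\theta/2)\le1/16$, as required.

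For soft votes, let $\nu=\mathbb EV_1\in[-1,1]$. Independence of the blocks gives the exact identity $\mathbb E\xi=1-F(\nu)$. Put $\bar\psi(y)=\mathbb E\psi\{y+10\sigma Z/(r\theta)\}$, with $Z$ standard normal. This function is odd and nondecreasing. Because $10\sigma/(r\theta)\le1/2$, its slope on $[-1/2,1/2]$ is at least $\mathbb P(|Z|<1)>1/2$. By (5.4),

$$
\big|\nu-\bar\psi\{10\Omega_{jk}/(r\theta)\}\big|\le1/(4r).
$$

So $|\nu|\le1/(4r)$ if $\Omega_{jk}=0$. If $|\Omega_{jk}|\ge\theta$, then $10/r\le1/2$ gives $|\nu|\ge5/r-1/(4r)\ge4/r$.

It remains to bound $F$. For $x=\sin a$,

$$
F(x)=\Big(\frac{\sin ra}{r\sin a}\Big)^2=\Big(\frac1r\sum_{|i|\le(r-1)/2}\cos2ia\Big)^2.
$$

Hence $0\le F(x)\le\min\{1,(rx)^{-2}\}$ on $[-1,1]$. Each cosine is at least $1-2i^2x^2\ge1-r^2x^2/2$, so $F(x)\ge1-r^2x^2$ for $|x|\le1/r$. The three assertions about $\mathbb E\xi$ follow. □

The next theorem assumes no lower bound on the nonzero entries.

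**Theorem 5.3** (Edge counts). *Under (5.1), with probability at least $1-e^{-L}$,*

$$
\underline\zeta_{jk}-u/2<\widehat\zeta_{jk}<\zeta_{jk}+u/2\qquad\text{for all }j<k.\tag{5.5}
$$

*Proof.* Condition on pilot samples in $\mathcal E$, and fix a pair. The scores $Y^1,\dots,Y^T$ of this pair are independent. By multilinearity,

$$
\mathbb EY^t=\mathbb P\{\mathrm{Bin}(Q,\mathbb E\xi^t)>Q/2\}\in[0,1].
$$

By Lemma 5.2, $\mathbb EY^t\le2^Q16^{-Q/2}=2^{-Q}$ if $\Omega^t_{jk}=0$. Likewise $\mathbb EY^t\ge1-2^{-Q}$ if $|\Omega^t_{jk}|\ge\theta$. The choice of $Q$ gives $2^{-Q}\le e^{-2\ell-8L/u}$.

For hard votes, $Y^t\in\{0,1\}$. Call $t$ wrong if $\Omega_{jk}^t=0$ and $Y^t=1$, or if $|\Omega^t_{jk}|\ge\theta$ and $Y^t=0$. The pair violates (5.5) only if at least $i=\lceil u/2\rceil$ datasets are wrong. This has probability at most

$$
\binom Ti2^{-Qi}\le(2e^{\ell}2^{-Q})^i\le e^{-8Li/u}\le e^{-4L}.
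$$

For soft votes, $T2^{-Q}\le u/4$, so $\underline\zeta_{jk}-u/4\le\mathbb E\widehat\zeta_{jk}\le\zeta_{jk}+u/4$. By the Chebyshev recurrence, the absolute coefficients of $\mathrm{Ch}_r$ sum to at most $(1+\sqrt2)^r$. Thus $\sum_b|F_b|\le6^r/r^2$ and $|\xi|+|1-\xi|\le e^{2r}$. Since $Q\le5\ell$, we obtain $|Y^t|\le e^{2rQ}\le e^{H/4}$. In this regime $u^2/T=Le^{H+1-2\ell}$ and $H\ge1000\ell$, so Hoeffding's inequality gives

$$
\mathbb P\big(|\widehat\zeta_{jk}-\mathbb E\widehat\zeta_{jk}|\ge u/4\big)\le2\exp\Big(-\frac{u^2}{32Te^{H/2}}\Big)\le2e^{-4L}.
$$

In either regime, a union bound over the pairs costs at most $d^2e^{-4L}\le e^{-L}/2$. Adding $\mathbb P(\mathcal E^c)$ proves the theorem. □

**Theorem 5.4** (Consistency). *Assume (5.1), and suppose that*

$$
\min_{(j,k)\in\mathcal G_s^*}\underline\zeta_{jk}-\max_{(j,k)\notin\mathcal G_s^*}\zeta_{jk}\ge u,
$$

*as is the case for every model in $\mathcal P$. Then $\mathbb P(\widehat{\mathcal G}^*_s\ne\mathcal G^*_s)\le e^{-L}$.*

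*Proof.* Under (5.5), every edge of $\mathcal G^*_s$ has a strictly larger estimated count than every pair outside it. □

**Theorem 5.5** (Rate of convergence). *Suppose that all nonzero off-diagonal entries have magnitude at least $\theta$, and that $n\ge2C_0M^3K\Lambda/\theta$. Put*

$$
\gamma=\frac{n\theta^2}{4C_0M^4},\qquad u_n=\Big\lceil\frac L\gamma+eT\exp\Big(-\max\big\{\gamma,\sqrt{\gamma\log_+(T/L)}\big\}\Big)\Big\rceil.
$$

*If $u_n\le T$, run the estimator with $u=u_n$. With probability at least $1-e^{-L}$, every sparse median graph satisfies*

$$
\|\widehat{\mathcal G}^*_s-\mathcal G^*_s\|_H\le2\min\Big(\#\{i\le s:\zeta^{(i)}<\zeta^{(s+1)}+u_n\},\ \#\{i>s:\zeta^{(i)}>\zeta^{(s)}-u_n\}\Big).
$$

*Proof.* For $u=u_n$ we have $L/u\le\gamma$ and $\ell\le\max\{\gamma,\sqrt{\gamma\log_+(T/L)}\}$. Since $H\ge\max\{\ell,\log_+(T/L)\}$, it follows that $\ell^2/H\le\gamma$. Thus $\Psi\le2\gamma$ and (5.1) holds. Theorem 5.3 then gives $\max_{j<k}|\widehat\zeta_{jk}-\zeta_{jk}|<u_n/2$.

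The numbers of missed and spurious edges are equal. If $e$ is missed and $e'$ is spurious, then $\widehat\zeta_{e'}\ge\widehat\zeta_e$, so $\zeta_e-\zeta_{e'}<u_n$. As $\zeta_e\ge\zeta^{(s)}$ and $\zeta_{e'}\le\zeta^{(s+1)}$, the first count in the minimum bounds the missed edges and the second bounds the spurious ones. □

**Remark 5.6.** The right side of (5.1) is at most $3C_0M^4\Lambda/\theta^2$. The error bound of HLC is informative only when $T$ is polynomial in $d$, and then $\Lambda\asymp\log d$ for $L\asymp\log d$. So Theorem 5.4 gives their guarantee up to constants, for every $M$. It also allows arbitrarily weak edges outside the median graph. Theorem 5.5 needs no identifiability assumption, and it confines all errors to pairs whose counts are within $u_n$ of the cutoff.

### 5.2 Lower Bound

In this subsection $L=\log d$, and constants may depend on $M$, $A$ and $\epsilon$.

**Theorem 5.7** (Lower bound). *Fix $M>1$, $A>0$ and $\epsilon\in(0,1/2]$. There are positive constants $c_0,\theta_0,d_0$ and an integer $K_0=K_0(A,\epsilon)$, equal to $2$ if $A\le\epsilon/4$, with the following property. Suppose that*

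$$
d\ge d_0,\qquad\theta\le\theta_0,\qquad K_0\le K\le M/\theta,\qquad T\le d^A,\qquad1\le u\le(1-\epsilon)T,
$$

*and let $h$ be an integer with $1\le h\le s\le d/4$ and $hK^2\le d^{1-\epsilon}$. If*

$$
n\le c_0\big(KL/\theta+\Psi/\theta^2\big),
$$

*then for every estimator $\widetilde{\mathcal G}$ there is a Gaussian model in $\mathcal P$, with $\|\boldsymbol\Omega^t\|_1\le M$ for all $t$, under which*

$$
\mathbb P\big(\|\widetilde{\mathcal G}-\mathcal G^*_s\|_H\ge h/2\big)\ge1-3d^{-\epsilon/16}.
$$

The proof uses a reduction and a standard moment-matching construction.

Put $J=\lceil d^{\epsilon/4}\rceil$ and $N=\lceil K^2d^{\epsilon/2}\rceil$. A *slot* consists of two distinguished nodes, labelled 1 and 2, and $\lceil1/\epsilon\rceil$ disjoint *pools* of $N$ nodes each. A *slot prior* is a finitely supported law for the $T$ correlation matrices on a slot, all having degree at most $K$, edge strength at least $\theta$ and $\|\boldsymbol\Omega\|_1\le M$. Call a pair of slot priors $(\Pi_0,\Pi_1)$ *admissible* if, for some $z\in[u,T]$, the following hold.

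1. Under $\Pi_0$, with probability at least $1-d^{-2}$, all counts are at most $z-u$.
2. Under $\Pi_1$, $\zeta_{12}\ge z$ and all other counts are at most $z-u$.
3. The marginal laws $P_0,P_1$ of the Gaussian data on the slot satisfy $1+\chi^2(P_1\|P_0)\le d^{\epsilon/8}$.

Two nodes with correlation $\rho$, independent of the rest, have $|\Omega_{12}|\ge|\rho|$ and absolute row sums $1/(1-|\rho|)$. Fix $\rho_0\in(0,1/4]$ with $1/(1-\rho_0)\le M$, and take $\theta_0\le\rho_0$. Such a pair of nodes is then allowed whenever $\theta\le|\rho|\le\rho_0$.

**Lemma 5.8.** *If an admissible pair exists, the conclusion of Theorem 5.7 holds.*

*Proof.* Form $h$ families of $J$ disjoint slots. They use at most $Cd^{1-\epsilon/4}\le d/2$ nodes. On the other nodes place $s-h$ disjoint pairs with correlation $\theta$ in every dataset. In each family $a$, choose an index $I_a$ uniformly. Give that slot the prior $\Pi_1$ and the other slots the prior $\Pi_0$. All choices are independent, and the correlation matrices are block diagonal. With probability at least $1-1/d$, the model lies in $\mathcal P$, and $\mathcal G_s^*$ consists of the $s-h$ fixed pairs and the $h$ chosen pairs.

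If $\widetilde{\mathcal G}$ contains exactly one distinguished pair of family $a$, let $\widehat I_a$ be its index. Otherwise let $\widehat I_a=1$. Every family with $\widehat I_a\ne I_a$ contributes at least one error.

Condition on the data outside family $a$, which are independent of $I_a$ and of the data inside it. Let $P=P_0^{\otimes J}$. Two applications of Cauchy–Schwarz give

$$
\mathbb P(\widehat I_a=I_a)\le\frac1J\sum_{i=1}^J\big\{d^{\epsilon/8}P(\widehat I_a=i)\big\}^{1/2}\le(d^{\epsilon/8}/J)^{1/2}\le d^{-\epsilon/16}.
$$

By Markov's inequality, at least $h/2$ indices are wrong with probability at least $1-2d^{-\epsilon/16}$. Subtracting $1/d$ and passing from the prior average to a single model proves the lemma. □

**Lemma 5.9.** *Let $0<y_0<\dots<y_D$, and put $w_i=\prod_{l\ne i}y_l/(y_l-y_i)$ and $\alpha=2/(1+\sum_i|w_i|)$. There are probability measures $\nu_0,\nu_1$ on $\{0,y_0,\dots,y_D\}$ with equal moments up to order $D$, such that $\nu_0\{0\}=\alpha$ and $\nu_1\{0\}=0$.*

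*Proof.* Lagrange interpolation gives $g(0)=\sum_iw_ig(y_i)$ for every polynomial $g$ of degree at most $D$. In particular $\sum_iw_i=1$. Take $\nu_1=\alpha\sum_iw_i^+\delta_{y_i}$ and $\nu_0=\alpha(\delta_0+\sum_iw_i^-\delta_{y_i})$. □

*Proof of Theorem 5.7.* We construct one admissible pair for each term of (1.1).

**(a) The term $L/(u\theta^2)$.** Under $\Pi_0$, all matrices are the identity. Under $\Pi_1$, nodes 1 and 2 have correlation $\theta$ in the first $u$ datasets. Take $z=u$. Let $p_\rho$ be the likelihood ratio, against independence, of $n$ bivariate normal observations with correlation $\rho$. Mehler's formula gives

$$
\mathbb E_0\,p_\rho p_{\rho'}=(1-\rho\rho')^{-n},\tag{5.6}
$$

where $\mathbb E_0$ denotes expectation under the identity matrix. Therefore $1+\chi^2(P_1\|P_0)=(1-\theta^2)^{-nu}\le e^{2nu\theta^2}$. The pair is admissible if $n\le\epsilon L/(16u\theta^2)$.

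In the other two constructions, $z=T$ and the matrices are drawn independently across datasets. Under $\Pi_0$, each is the identity with probability $\alpha$. Let $\bar p_0,\bar p_1$ be the mixture likelihood ratios of one dataset against the identity. Then $\bar p_0\ge\alpha$, so

$$
1+\chi^2(P_1\|P_0)\le\exp\big\{T\alpha^{-1}\mathbb E_0(\bar p_1-\bar p_0)^2\big\}.\tag{5.7}
$$

**(b) The term $KL/\theta$.** Let $D\ge0$ be the least integer with $T\le d^{\epsilon(D+1)/4}$. Then $D\le D_0:=\lceil4A/\epsilon\rceil-1$. Apply Lemma 5.9 with $y_i=x_0\varrho^i$. The weights do not depend on $x_0$. As $\varrho\to\infty$, $w_0\to1$ and the other weights tend to zero. Fix an integer $\varrho\ge2$ such that $\alpha\ge1-\epsilon/2$ for all $D\le D_0$, and set

$$
K_0=\varrho^{D_0}+1,\qquad x_0=\big\lfloor\min\{(K-1)\varrho^{-D_0},\,c_1/\theta\}\big\rfloor,\qquad\beta=(2\theta/x_0)^{1/2}.
$$

Here $c_1\le1$ is a small constant, and we take $\theta_0\le c_1$. Then $x_0\ge1$, and $x_0\ge cK$ because $K\theta\le M$.

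Assign each dataset to a pool so that no pool receives more than $T-u$ datasets. This is possible since $T-u\ge\epsilon T$. Under $\Pi_i$, a dataset draws $x\sim\nu_i$ and then a uniform subset $\mathcal S$ of $x$ nodes from its pool. All variables outside $\mathcal S$ are independent standard normal. With $G=(X_1+X_2)/\sqrt2$ and fresh standard normal $Z_k$, put

$$
X_k=\beta G+\sqrt{1-\beta^2}\,Z_k,\qquad k\in\mathcal S.
$$

All variances equal one. The entries in which $\boldsymbol\Omega$ differs from the identity are, for $k\in\mathcal S$,

$$
\Omega_{12}=\Omega_{11}-1=\Omega_{22}-1=\frac{x\beta^2}{2(1-\beta^2)},\qquad\Omega_{1k}=\Omega_{2k}=-\frac{\beta}{\sqrt2(1-\beta^2)},\qquad\Omega_{kk}=\frac1{1-\beta^2}.
$$

If $x>0$, then $x_0\le x\le K-1$. So the degrees are at most $K$, $\Omega_{12}\ge\theta$, and $|\Omega_{1k}|\ge(\theta/x_0)^{1/2}\ge\theta$. Also $\beta\le x\beta\le\varrho^{D_0}\sqrt{2c_1}$. For small $c_1$, this gives $\|\boldsymbol\Omega\|_1\le M$ and $x\beta^2\le1/4$.

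Pairs involving a pool node have count at most $T-u$, and $\zeta_{12}=T$ under $\Pi_1$. Under $\Pi_0$, $T-\zeta_{12}\sim\mathrm{Bin}(T,\alpha)$. If $D=0$, then $\alpha=1$. Otherwise $T>d^{\epsilon/4}$, and this binomial is below $u$ with probability at most $e^{-\epsilon^2T/2}\le d^{-2}$. Conditions 1 and 2 therefore hold.

We turn to condition 3. For fixed $\mathcal S$, the likelihood ratio is $\prod_{k\in\mathcal S}(1+\eta_k)$. Here $1+\eta_k$ is the conditional likelihood ratio of the $n$ observations of node $k$, given the vector $\boldsymbol G$ of the $n$ values of $G$. Under the identity and given $\boldsymbol G$, the $\eta_k$ are independent and centered. A Gaussian integral gives

$$
1+\mathbb E_0(\eta_k^2\mid\boldsymbol G)=(1-\beta^4)^{-n/2}\exp\{\beta^2\|\boldsymbol G\|_2^2/(1+\beta^2)\}.
$$

So the products $\eta_I=\prod_{k\in I}\eta_k$ with $|I|\le y_D$ are orthogonal, and for $|I|=i\le y_D$,

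$$
\mathbb E_0\eta_I^2\le(1-\beta^4)^{-ni/2}(1-2i\beta^2)^{-n/2}\le e^{3ni\beta^2}.
$$

After averaging over $\mathcal S$ with $x$ fixed, the coefficient of $\eta_I$ in the likelihood ratio is

$$
\mathbb P(I\subset\mathcal S\mid x)=\frac{x(x-1)\cdots(x-i+1)}{N(N-1)\cdots(N-i+1)}\in\big[0,(K/N)^i\big].
$$

This is a polynomial of degree $i$ in $x$, and it vanishes on the support of the priors when $i>y_D$. The terms with $i\le D$ cancel in $\bar p_1-\bar p_0$, because the moments match.

Suppose that $n\le\epsilon x_0L/(24\theta)$. Then $K^2e^{3n\beta^2}/N\le d^{-\epsilon/4}$, and

$$
\mathbb E_0(\bar p_1-\bar p_0)^2\le\sum_{i>D}\binom Ni\Big(\frac KN\Big)^{2i}e^{3ni\beta^2}\le\sum_{i>D}\frac{d^{-\epsilon i/4}}{i!}\le\frac2T.
$$

By (5.7), $1+\chi^2(P_1\|P_0)\le e^4\le d^{\epsilon/8}$. Hence the pair is admissible whenever $n\le cKL/\theta$.

**(c) The ratio of logarithms.** Assume $T\ge32L/\epsilon^2$, and put

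$$
\ell_1=\log\frac{eT}{\max(u,L)},\qquad H_1=\log\frac{eT}L,\qquad\alpha=\max\Big\{\frac u{(1-\epsilon/2)T},\frac{16L}{\epsilon^2T}\Big\}.
$$

We show that an admissible pair exists if $n\le c\ell_1^2/(H_1\theta^2)$. We have

$$
L/T\le\alpha\le\min\{1-\epsilon/2,\ Ce^{-\ell_1}\},
$$

so $\log(1/\alpha)\ge c\ell_1$. Let $D=\lceil H_1\rceil$. Define $a>0$ by $\cosh^2(Da)=1/\alpha$, and put $R=\theta\coth a$. Since $2Da\ge\log(1/\alpha)$ and $\ell_1\le H_1$,

$$
R\le\theta(1+1/a)\le C\theta H_1/\ell_1.\tag{5.8}
$$

If $R>\rho_0$, then (5.8) and $T\le d^A$ give $\ell_1^2/(H_1\theta^2)\le C\ell_1/\theta\le CL/\theta$, and construction (b) applies. So assume $R\le\rho_0$.

Let $g(y)=\mathrm{Ch}_D\{(R^2+\theta^2-2y)/(R^2-\theta^2)\}$, and let $\theta^2=y_0<\dots<y_D=R^2$ be the points where $g(y_i)=(-1)^i$. The weight $w_i$ in Lemma 5.9 also has sign $(-1)^i$. Therefore

$$
\sum_i|w_i|=g(0)=\mathrm{Ch}_D(\cosh2a)=\cosh(2Da)=2/\alpha-1,
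$$

and the lemma yields measures with the chosen value of $\alpha$.

Under $\Pi_i$, each dataset draws $y\sim\nu_i$ and gives nodes 1 and 2 the correlation $\pm\sqrt y$, with a uniform sign. All other nodes are independent. Condition 2 is immediate. Condition 1 holds because the Chernoff bound gives $\mathbb P\{\mathrm{Bin}(T,\alpha)<u\}\le e^{-\epsilon^2T\alpha/8}\le d^{-2}$.

The $i$th moments of the correlation under the two priors agree for $i\le2D+1$, and they always differ by at most $R^i$. Expanding (5.6) and using $e^2R^2\le1/2$,

$$
\mathbb E_0(\bar p_1-\bar p_0)^2\le\sum_{i\ge2D+2}\binom{n+i-1}iR^{2i}\le e^{-4D}(1-e^2R^2)^{-n}\le e^{-4D+2e^2nR^2}.
$$

By (5.8), the condition $n\le c\ell_1^2/(H_1\theta^2)$ with small $c$ ensures $2e^2nR^2\le D$. The last display is then at most $(L/T)^3$. The exponent in (5.7) is at most $L^2/T\le\epsilon L/8$, which is condition 3.

**Combining the constructions.** If $T<32L/\epsilon^2$, then $\ell^2/H\le\ell\le T/u\le CL/u$, so (a) and (b) suffice. Now let $T\ge32L/\epsilon^2$. For $u\ge L$, we have $\ell^2/H=\ell_1^2/H_1$. For $u<L$, we have $\ell_1=H_1$ and

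$$
\ell^2/H=H_1+\log(L/u)\le\ell_1^2/H_1+L/u.
$$

In every case, $KL/\theta+\Psi/\theta^2$ is at most a constant times the largest threshold obtained in (a)–(c). Lemma 5.8 now proves the theorem. □

**Corollary 5.10** (Minimax sample size). *Let $n^*$ be the least $n$ for which some estimator recovers $\mathcal G^*_s$ with probability at least $2/3$ throughout $\mathcal P$. Under the parameter conditions of Theorem 5.7 with $h=1$, and for large $d$, $n^*$ has the order (1.1), with constants depending only on $M$, $A$ and $\epsilon$.*

*Proof.* Combine Theorems 5.4 and 5.7, using $\Lambda\le(1+A)\log d$. □

**Remark 5.11.** If $sK^2\le d^{1-\epsilon}$, one may take $h=s$. The worst-case Hamming error then falls from at least $s/2$ to zero as $n$ changes by a constant factor around (1.1). Since the lower bound uses only Gaussian data, unknown dataset-specific margins cost at most a constant factor.

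## 6 Applications

We apply Corollary 5.10 to several regimes, with $M$ fixed. In each of them the sufficient condition of HLC is $n\gtrsim\theta^{-2}\log d$.

| Regime | Order of $n^*$ |
|---|---|
| $u$ bounded | $\theta^{-2}\log d$ |
| $u=\lfloor T/2\rfloor$, $\ 2\le T\le\log d$ | $K\theta^{-1}\log d+\theta^{-2}(\log d)/T$ |
| $u=\lfloor T/2\rfloor$, $\ T\ge\log d$ | $K\theta^{-1}\log d+\theta^{-2}/\log(eT/\log d)$ |
| $u\ge\log d$, $\ \log T\asymp\log d$ | $K\theta^{-1}\log d+\theta^{-2}\log^2(eT/u)/\log d$ |

The order obtained by HLC is thus optimal when the gap is bounded. It is also optimal when $K\theta\asymp1$, through the first term of (1.1). The gain comes from weak edges together with a growing gap.

As an example, take $T=d$, $u=\lfloor T/2\rfloor$, $K=K_0$ and $\theta=(\log d)^{-2}$. Then $n^*\asymp\log^3d$, while the earlier condition asks for $\log^5d$. Here $n^*\theta^2\to0$. By (5.6), no test based on one dataset can distinguish correlation $0$ from correlation $\theta$ asymptotically better than chance, even for a known pair of nodes. The median graph is nevertheless recovered exactly.

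## 7 Discussion

The three terms of (1.1) have separate causes. The first pays for locating dataset-specific common neighbours. The second pays for selecting among many pairs when only $u$ datasets separate them. The third pays for counting nonzero entries of unknown size.

Several questions remain. The lower bound does not cover superpolynomial $T$, degrees below $K_0$ or above $d^{(1-\epsilon)/2}$, or gaps with $u/T\to1$. Its dependence on $M$ is not matched to that of the upper bound. The estimator needs $\theta$ and $M$ as inputs. Finally, the constants have not been optimized, and with the stated values the soft votes are used only for extremely large $T$. They establish the minimax order, and a practical version would need separate calibration.
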